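# When Is the Mean-Field Threshold Safe? Vaccination over Directed and Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccination multiplies the mean-field reproduction number of a network epidemic by the fraction $s$ of nodes left susceptible. We ask when the resulting threshold also holds for the exact Markov chain. We consider continuous-time models with one infectious state, in which infection never raises a node's expected later susceptibility. Let $q(t)$ be the susceptibility of an isolated node at time $t$ after it was infectious. If $q\le s$, then below the threshold the exact epidemic decays at least at the mean-field rate on every weighted directed network. On undirected networks the same holds even if $q$ overshoots $s$, provided $s-q$ is positive definite.

We prove matching converses for the SIV (susceptible-infected-vaccinated) model in which immunity wanes at rate $\gamma$ and a part $\nu$ of the recovery rate $\delta$ confers no immunity. The threshold is valid on all weighted networks if and only if $\nu\le\max\{\gamma,s\delta\}$. Provided infected nodes become immune at least as fast as susceptible nodes are vaccinated, it is valid on all weighted undirected networks if and only if $\nu\le\gamma+s\delta$. Beyond these bounds, there are networks with reproduction number below one on which the epidemic lasts exponentially long. In discrete time, we close the gap that Azizan Ruhi, Ahn and Hassibi left between local stability and $O(\log n)$ mixing, whenever the recovery, waning and vaccination probabilities sum to at most $2$.

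## 1 Introduction

Vaccination policies are usually judged by a reproduction number. Suppose that a network has infection rate matrix $B$, that nodes recover at rate $\delta$, and that vaccination leaves a fraction $s$ of them susceptible. The mean-field approximation then gives

$$\mathcal R=\frac{s\,\lambda_{\max}(B)}{\delta}.$$

Prakash et al. [3] derived local stability criteria of this form for a broad family of models, and such criteria serve as design constraints in epidemic control [4]. The epidemic itself, however, is a Markov chain with exponentially many states. A design is justified only if $\mathcal R<1$ makes this chain lose the infection quickly.

Without vaccination, this implication is known in continuous time [2] and in discrete time [1]. With vaccination, the bounds that we know of for the exact chain do not contain the factor $s$. Azizan Ruhi, Ahn and Hassibi [1] prove $O(\log n)$ mixing of the discrete-time SIV chain when $\mathcal R<s$, and leave the range $s\le\mathcal R<1$ open. Ottaviano and Bonaccorsi [5] have the same gap in continuous time, and conjecture that the mean-field model errs on the safe side. The sharper spectral bounds of [6], [7] concern SIS, and the recent analyses of the exact SIRS chain in [8], [9] have no vaccination.

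The difficulty is that an infection can return to a node it has already visited. Such a node is not in its stationary state, and it may be more susceptible than average. We show that the effect of these returns depends on whether contacts are reciprocal. Our results are the following.

1. For a general class of node models, we give two sufficient conditions for the mean-field decay rate to hold in the exact chain. One covers all networks, and a weaker one covers all undirected networks. Both involve only a single node, and neither restricts degrees or weights.
2. We construct weighted networks on which the linear mean-field model is stable but the exact epidemic lasts exponentially long.
3. For SIV with incomplete natural immunity, these conditions are necessary and sufficient, under one restriction on the rates in the undirected case. For suitable rates, the epidemic persists on undirected networks with $\mathcal R$ arbitrarily small and the nonlinear mean-field model globally stable.
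4. We close the gap of [5] for all rates, and the gap of [1] when the recovery, waning and vaccination probabilities sum to at most $2$.

Several ingredients have precedents. Epidemics in randomly switching environments were studied by Remenik [10] and by Ogura and Preciado [11]. Persistence below threshold is also known from backward bifurcation [12], but there the deterministic model itself persists. Our upper bounds start from the standard device of counting infection paths. The main new step rewrites this count on a Hilbert space in such a way that the terms created by the two directions of an edge cancel. It borrows from passivity theory [13], and the operator that remains resembles Nagaoka's single-hole Hamiltonian [14]. Our persistence criterion is a reproduction number of the household type [15].

Section 2 treats general models, Section 3 continuous-time SIV, and Section 4 discrete-time SIV. Section 5 compares the results. The defining equations are boxed, and all proofs are in the appendix.

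## 2 General Propagation Models

### 2.1 Model Description

#### 2.1.1 Exact Markov Chain Model

A *node model* consists of a finite state space with one infectious state $\mathsf I$, a Markov generator $Q$ on it, and a susceptibility function $\sigma$ with values in $[0,1]$ and $\sigma(\mathsf I)=0$. The generator describes an isolated node, so it includes recovery, vaccination and waning. We assume that $Q$ never enters $\mathsf I$, leaves $\mathsf I$ at total rate $\delta>0$, and has a unique stationary law $\pi$. We also assume $s:=\sum_a\pi(a)\sigma(a)>0$. Define

$$p(a,t)=(e^{tQ}\sigma)(a),\qquad q(t)=p(\mathsf I,t).$$

Thus $q(0)=0$ and $q(t)\to s$. We call the model *protective* if

$$q(t)\le p(a,t)\quad\text{for all } t\ge0 \text{ and all } a \text{ with }\sigma(a)>0. \tag{2.1}$$

In words, being infected now does not raise the expected susceptibility later. The SIS model is protective, with $s=1$ and $q(t)=1-e^{-\delta t}$.

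A *network* is a nonnegative $n\times n$ matrix $B=(\beta_{ij})$ with zero diagonal. It is *undirected* if $B=B^T$. Each node $i$ follows a model from a fixed finite list, and we add the subscript $i$ to the quantities above. Node $i$ contacts node $j$ at rate $\beta_{ij}$. If $i$ is infectious and $j$ is in state $a$, the contact infects $j$ with probability $\sigma_j(a)$.

Write $X^j$ for the configuration $X$ with node $j$ set to $\mathsf I$. The exact chain $\xi(t)$ has generator

$$\boxed{\ \mathcal Lf(X)=\sum_i Q_if(X)+\sum_{i:X_i=\mathsf I}\ \sum_j\beta_{ij}\,\sigma_j(X_j)\,\big(f(X^j)-f(X)\big)\ } \tag{2.2}$$

where $Q_i$ acts on coordinate $i$. Let $I(t)$ be the set of infectious nodes. The unique stationary law is $\bigotimes_i\pi_i$. Mixing time refers to total variation distance from the worst initial state.

#### 2.1.2 Nonlinear Model

The mean-field model assigns a probability row vector $P_i$ to each node. With $e_a$ the unit vector of state $a$,

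$$\boxed{\ \dot P_i=P_iQ_i+\Big(\sum_j\beta_{ji}P_j(\mathsf I)\Big)\sum_aP_i(a)\,\sigma_i(a)\,(e_{\mathsf I}-e_a)\ } \tag{2.3}$$

Its disease-free fixed point is $P_i=\pi_i$.

#### 2.1.3 Linear Model

Linearizing at this fixed point gives, for the row vector of infection probabilities,

$$\boxed{\ \frac{d\tilde P}{dt}=\tilde PM,\qquad M=B\operatorname{diag}(s_i)-D,\qquad D=\operatorname{diag}(\delta_i)\ } \tag{2.4}$$

Let $\lambda_{\max}(M)$ be the largest real eigenvalue of $M$. For identical nodes it equals $-\delta(1-\mathcal R)$.

We say that the threshold is *safe* on a class of networks if, for every network in the class with $\lambda_{\max}(M)<0$ and every initial state,

$$\limsup_{t\to\infty}\frac1t\log\mathbb E|I(t)|\le\lambda_{\max}(M).$$

Inequalities between vectors are entrywise. For every $r>\lambda_{\max}(M)$ there is a vector $x\ge\mathbf 1$ with $Mx\le rx$, namely a multiple of $(r-M)^{-1}\mathbf 1$.

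### 2.2 Analysis of the Nonlinear Model

For protective models, local stability implies global stability. In the upper bounds of this section, $C$ depends on the list of node models but not on the network or the initial state.

**Proposition 2.1.** *Let all nodes be protective. If $x\ge\mathbf 1$ and $Mx\le rx$ with $r\le0$, then every solution of (2.3) satisfies $\sum_iP_i(\mathsf I)\le C\|x\|_1e^{rt}$ at time $t$. If $\lambda_{\max}(M)<0$, every solution converges to the disease-free fixed point.*

### 2.3 Analysis of the Exact Markov Chain

#### 2.3.1 Counting Lineages

A *lineage* on $[0,t]$ consists of nodes $i_0,\dots,i_k$ and times $0=t_0<t_1<\dots<t_k<t_{k+1}=t$. It occupies node $i_l$ during $[t_l,t_{l+1})$. Given a configuration $X$, its weight is

$$\prod_{l=0}^ke^{-\delta_{i_l}(t_{l+1}-t_l)}\ \prod_{l=1}^k\beta_{i_{l-1}i_l}\,w_l. \tag{2.5}$$

If $i_l$ has not been occupied before, then $w_l=p_{i_l}(X_{i_l},t_l)$. Otherwise $w_l=q_{i_l}(u)$, where $u$ is the time since the lineage last left $i_l$.

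Let $\psi_t(i,X)$ be the total weight of the lineages with $i_0=i$, summed over $k$ and the nodes and integrated over the times.

**Lemma 2.2.** *If all nodes are protective and $\xi(0)=X$, then*

$$\mathbb E|I(t)|\le\sum_{i:X_i=\mathsf I}\psi_t(i,X).$$

Replacing every $w_l$ by $s_{i_l}$ gives the linear model. First visits approach this value exponentially fast, so the question is what happens at the returns.

#### 2.3.2 Epidemic Extinction: Directed Networks

**Theorem 2.3.** *Let all nodes be protective, with $q_i(t)\le s_i$ for all $t$. On any network, if $x\ge\mathbf 1$ and $Mx\le rx$ with $r\le0$, then*

$$\mathbb E|I(t)|\le C\|x\|_1e^{rt}.$$

*In particular, the threshold is safe on all networks.*

#### 2.3.3 Epidemic Extinction: Undirected Networks

If $q$ exceeds $s$ somewhere, then some lineages weigh more than they do in the linear model. On an undirected network their total can still be controlled.

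We call a real even function *positive definite* if it is the Fourier transform of a finite positive measure. To allow for corrected thresholds, we state the result with a level $\bar s\ge s$ chosen for each node model.

**Theorem 2.4.** *Let all nodes be protective. Suppose that each node model has a level $\bar s\ge s$ and a positive definite function $y$ such that*

$$q(t)\le\bar s-y(t)\qquad(t\ge0). \tag{2.6}$$

*On any undirected network with $r:=\lambda_{\max}(B\operatorname{diag}(\bar s_i)-D)\le0$,*

$$\mathbb E|I(t)|\le Cn\,e^{rt},$$

*where $C$ depends only on the models and their levels. If $r$ stays below a negative constant, the mixing time is $O(\log n)$. If (2.6) holds with $\bar s=s$, the threshold is safe on all undirected networks.*

Taking $y=0$ recovers the hypothesis of Theorem 2.3. In general $y$ may take negative values, and this permits overshoot.

#### 2.3.4 Epidemic Spread below the Threshold

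A *cell* is a finite network with a distinguished node $h$, its *hub*. Infect the hub of an isolated cell, and start the other nodes independently from their stationary laws. Let $T$ be the expected total time for which the hub is infectious.

**Lemma 2.5.** *Take $N$ copies of a cell, and join every two hubs in both directions with rate $c/N$. If $c\,s_hT>1$, there is $b>0$ such that, for all large $N$, the chain started with all $n$ nodes infected satisfies*

$$\mathbb P\big(I(t)\ne\emptyset\big)\ge(1-e^{-bn})^{\lceil t\rceil}\qquad(t\ge0). \tag{2.7}$$

For a one-node cell, this gives exponentially long survival on large complete graphs at every fixed $\mathcal R>1$. Thus a safe threshold cannot be raised uniformly over networks. Larger cells can return the infection to the hub when the hub is unusually susceptible.

**Theorem 2.6.** *Suppose that a node model satisfies*

$$\int_0^\infty t^Le^{-zt}\big(s-q(t)\big)\,dt<0 \tag{2.8}$$

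*for some integer $L\ge0$ and some $z>0$. Then there are constants $r<0$ and $b,C>0$, and networks of unbounded size $n$, such that:*

1. *$Mx\le rx$ for a vector $x$ with $\mathbf 1\le x\le C\mathbf 1$;*
2. *the exact chain satisfies (2.7), so its mixing time is $e^{\Omega(n)}$.*

*The networks are undirected if $L=0$. If $z\le\delta$, all nodes follow the given model. Otherwise some are SIS nodes with recovery rate $z$.*

If $q(t_0)>s$ for some $t_0$, then (2.8) holds with $z=L/t_0$ and $L$ large, because the weight $t^Le^{-zt}$ concentrates at $t_0$. Hence, for a protective model that may be mixed with SIS nodes of arbitrary recovery rate, the threshold is safe on all networks *if and only if* $q\le s$.

## 3 SIV Epidemics with Incomplete Immunity

### 3.1 Model Description

All nodes are now identical, with states $\mathsf S,\mathsf I,\mathsf R$ and $\sigma=\mathbf 1_{\mathsf S}$. An isolated node moves according to

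$$\boxed{\ \mathsf S\xrightarrow{\ \theta\ }\mathsf R,\qquad \mathsf R\xrightarrow{\ \gamma\ }\mathsf S,\qquad \mathsf I\xrightarrow{\ \nu\ }\mathsf S,\qquad \mathsf I\xrightarrow{\ \delta-\nu\ }\mathsf R\ } \tag{3.1}$$

where $\gamma,\delta>0$, $\theta\ge0$ and $0\le\nu\le\delta$. A fraction $\nu/\delta$ of infections leaves no immunity, and $s=\gamma/(\gamma+\theta)$. The case $\nu=0$ is the model of [5].

### 3.2 Analysis of the Exact Markov Chain

The model is protective exactly when

$$\nu\le\gamma\qquad\text{or}\qquad\delta-\nu\ge\theta. \tag{3.2}$$

The second alternative says that an infected node becomes immune at least as fast as a susceptible node is vaccinated.

**Theorem 3.1.** *For the model (3.1):*

- **a)** *The threshold is safe on all networks if and only if $\nu\le\max\{\gamma,s\delta\}$.*
- **b)** *Assume (3.2). The threshold is safe on all undirected networks if and only if $\nu\le\gamma+s\delta$.*
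- **c)** *Assume (3.2), and put $\bar s=\max\{s,(\nu-\gamma)/\delta\}$. For fixed $\epsilon>0$, the mixing time is $O(\log n)$ on undirected networks with $\bar s\,\lambda_{\max}(B)\le(1-\epsilon)\delta$.*

*If the inequality in a) or b) fails, the corresponding class contains networks of unbounded size with $\mathcal R$ below a constant less than $1$ and mixing time $e^{\Omega(n)}$. This last statement does not require (3.2).*

For example, take $\gamma=\theta=1$ and $\delta=6$. At $\nu=3$ the threshold is safe on all networks. At $\nu=4$ it is safe on all undirected networks but fails on some directed ones. At $\nu=5$ it fails on some undirected networks too. In all three cases, Proposition 2.1 shows that the nonlinear model is globally stable whenever $\mathcal R<1$.

The case $\delta-\nu=\theta$ is Remenik's contact process in a dynamic environment [10]. There, for $\theta>0$, the two criteria read $\nu\le\gamma$ and $\nu\le\gamma(2+\gamma/\theta)$.

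No fixed safety margin in $\mathcal R$ works for all rates.

**Proposition 3.2.** *For every $\epsilon>0$ there are rates satisfying (3.2), and undirected networks of unbounded size, with $\mathcal R<\epsilon$ and mixing time $e^{\Omega(n)}$.*

## 4 Discrete-Time SIV Epidemics

### 4.1 Model Description

We turn to the two SIV models of [1], on an undirected graph with adjacency matrix $A$. Nodes update independently given the current state. An infected node moves to $\mathsf R$ with probability $\delta>0$, and a node in $\mathsf R$ moves to $\mathsf S$ with probability $\gamma>0$.

A susceptible node is contacted by each infected neighbor with probability $\beta$, and is vaccinated with probability $\theta$, all independently. If both happen, infection prevails in the *infection-dominant* model and vaccination prevails in the *vaccination-dominant* model. With $m$ infected neighbors,

$$\boxed{\ \mathbb P(\mathsf S\to\mathsf I)=\alpha\big(1-(1-\beta)^m\big),\qquad \mathbb P(\mathsf S\to\mathsf S)=(1-\theta)(1-\beta)^m\ } \tag{4.1}$$

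where $\alpha=1$ in the first model and $\alpha=1-\theta$ in the second. The nonlinear model evolves each marginal by the same rule, with $(1-\beta)^m$ replaced by $\prod_{j\sim i}(1-\beta P_j(\mathsf I))$. Its disease-free fixed point is locally stable [1] when

$$\mathcal R=\frac{\alpha s\beta\lambda_{\max}(A)}{\delta}<1,\qquad s=\frac{\gamma}{\gamma+\theta}.$$

### 4.2 Analysis of the Exact Markov Chain and the Nonlinear Model

**Theorem 4.1.** *Assume $\gamma+\theta+\delta\le2$, and put $\mu=1-\gamma-\theta$. For both models, on every graph and from every initial state,*

$$\mathbb E|I(t)|\le n\,\exp\Big(\frac1{s(1-|\mu|)}\Big)\,\big(1-\delta(1-\mathcal R)\big)^t. \tag{4.2}$$

*For fixed $\gamma,\theta,\delta$ and $\epsilon>0$, the mixing time is $O(\log n)$ when $\mathcal R\le1-\epsilon$. If $\mathcal R<1$, the disease-free fixed point of the nonlinear model is globally stable.*

## 5 Summary and Conclusions

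The table collects the conditions under which the mean-field threshold holds for the exact chain.

| Model | Networks | Condition | Status |
|---|---|---|---|
| Protective | All | $q\le s$ | Sufficient; necessary if SIS nodes may be added |
| Protective | Undirected | $s-q$ dominates a positive definite function | Sufficient |
| (3.1) | All | $\nu\le\max\{\gamma,s\delta\}$ | Necessary and sufficient |
| (3.1) with (3.2) | Undirected | $\nu\le\gamma+s\delta$ | Necessary and sufficient |
| (4.1) | Undirected graphs | $\gamma+\theta+\delta\le2$ | Sufficient |

Global stability of a mean-field model therefore does not by itself imply fast extinction. For protective models, the additional condition can be checked on one isolated node.

Two parameter ranges remain undecided on undirected networks. They are $\gamma+\theta+\delta>2$ in discrete time, and $\max\{\gamma,\delta-\theta\}<\nu\le\gamma+s\delta$ in model (3.1). Our counterexamples use unequal edge weights, and we have not treated latent stages. We also make no claim about the pointwise correlation inequality conjectured in [5].

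## Appendix

The list of node models is finite, and each $e^{tQ_i}$ converges exponentially fast. Hence there are $C_0,\kappa>0$ such that

$$p_i(a,t)\le s_i\,g(t),\qquad g(t)=1+C_0e^{-\kappa t}, \tag{A.1}$$

for all $i,a,t$. Put $\delta_*=\max_i\delta_i$.

**Proof of Proposition 2.1.** Fix $t$, and differentiate $\sum_aP_i(a)\,p_i(a,t-u)$ in $u$, with $P_i$ evaluated at time $u$. The terms containing $Q_i$ cancel, and the remaining term is nonpositive by (2.1). Hence $\sum_aP_i(a)\sigma_i(a)\le s_ig(t)$ at time $t$.

The row vector $v=(P_i(\mathsf I))_i$ therefore satisfies

$$\dot v\le v\big(g(t)B\operatorname{diag}(s_i)-D\big). \tag{A.2}$$

Since $Mx\le rx\le0$, we have $B\operatorname{diag}(s_i)x\le\delta_*x$. Thus

$$\frac d{dt}(vx)\le\big(r+\delta_*(g-1)\big)vx.$$

Integration gives $v\mathbf 1\le vx\le e^{\delta_*C_0/\kappa}\|x\|_1e^{rt}$. If $\lambda_{\max}(M)<0$, we may take $r<0$. The last term of (2.3) then decays exponentially, so $P_i\to\pi_i$. ∎

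**Proof of Lemma 2.2.** For functions of pairs $(i,X)$ with $X_i=\mathsf I$, define

$$\mathcal A\psi(i,X)=\sum_{j\ne i}Q_j\psi(i,X)-\delta_i\psi(i,X)+\sum_j\beta_{ij}\sigma_j(X_j)\,\psi(j,X^j).$$

Expand $e^{t\mathcal A}1$ in powers of the last term by Duhamel's formula. Between jumps, the unoccupied nodes evolve independently under their generators. A node restarts from $\mathsf I$ when it is left. The expansion is therefore the sum of the weights (2.5), so $\psi_t=e^{t\mathcal A}1$.

Each weight is nonnegative and depends on $X_j$ through at most one factor $p_j(X_j,\cdot)$. By (2.1), $\psi_t(i,X^j)\le\psi_t(i,X)$ whenever $\sigma_j(X_j)>0$. For such $j$, the function $\Psi_t(X)=\sum_{i:X_i=\mathsf I}\psi_t(i,X)$ satisfies

$$\Psi_t(X^j)-\Psi_t(X)\le\psi_t(j,X^j).$$

Substituting in (2.2), and using that no $Q_j$ enters $\mathsf I$, we get

$$\mathcal L\Psi_t(X)\le\sum_{i:X_i=\mathsf I}\mathcal A\psi_t(i,X)=\partial_t\Psi_t(X).$$

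So $u\mapsto\mathbb E\,\Psi_{t-u}(\xi(u))$ is nonincreasing on $[0,t]$. It equals $\Psi_t(X)$ at $u=0$ and $\mathbb E|I(t)|$ at $u=t$. ∎

**Proof of Theorem 2.3.** By (A.1) and $q_i\le s_i$, every factor in (2.5) satisfies $w_l\le s_{i_l}g(t_l)$. After this replacement, the sum in Lemma 2.2 becomes $v(t)\mathbf 1$. Here $v$ solves (A.2) with equality, and $v(0)$ is the indicator of $I(0)$. The estimate following (A.2) completes the proof. ∎

**Proof of Theorem 2.4.**

*Step 1: one node.* Put $k_i=y_i/\bar s_i$. Since $q_i(0)=0$, (2.6) gives $k_i(0)\le1$. Write $k_i(t)=\int e^{\mathrm i\omega t}\,m_i(d\omega)$ with $m_i$ a positive measure. Let

$$H_i=\mathbb C\,\Omega_i\oplus L^2(m_i),\qquad\|\Omega_i\|=1.$$

Let $f_i\in L^2(m_i)$ be the constant function $1$, so that $\|f_i\|^2=k_i(0)\le1$. Let $U_t$ be the unitary group that fixes $\Omega_i$ and multiplies $L^2(m_i)$ by $e^{\mathrm i\omega t}$. The vectors $b_i=\Omega_i+f_i$ and $c_i=\Omega_i-f_i$ satisfy

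$$\langle b_i,\Omega_i\rangle=\langle\Omega_i,c_i\rangle=1,\qquad\langle b_i,U_tc_i\rangle=1-k_i(t)\ge\frac{q_i(t)}{\bar s_i}\quad(t\ge0). \tag{A.3}$$

*Step 2: the network.* Let

$$\mathcal H_i=\bigotimes_{j\ne i}H_j,\qquad \mathcal H=\bigoplus_i\mathcal H_i,\qquad \Omega^i=\bigotimes_{j\ne i}\Omega_j\in\mathcal H_i.$$

The group $U_t$ acts on all tensor factors at once, and $D$ acts on $\mathcal H_i$ as the scalar $\delta_i$.

For $i\ne j$, define $K_{ij}:\mathcal H_i\to\mathcal H_j$ by applying the rank-one map $c_ib_j^*:H_j\to H_i$ and leaving the other factors unchanged. Put

$$a_{ij}=\sqrt{\bar s_i}\,\beta_{ij}\sqrt{\bar s_j},\qquad K=\sum_{i\ne j}a_{ij}K_{ij}.$$

The matrix $a=(a_{ij})$ is symmetric, and $a-D$ is similar to $B\operatorname{diag}(\bar s_i)-D$. Let $\phi$ solve

$$\dot\phi=\big(g(t)\,U_{-t}KU_t-D\big)\phi,\qquad\phi(0)=\sum_{i\in I(0)}\Omega^i.$$

The operator on the right is bounded and strongly continuous in $t$, so the Duhamel series converges.

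Expand $\langle\sum_j\Omega^j,\phi(t)\rangle$ by this series. Each term is indexed by a lineage and factorizes over the nodes. A first visit to $i$ contributes $\langle b_i,\Omega_i\rangle=1$. A return after an absence of length $u$ contributes $\langle b_i,U_uc_i\rangle$. The last departure from $i$ contributes $\langle\Omega_i,c_i\rangle=1$. In addition, the $l$-th jump carries the factor $g(t_l)a_{i_{l-1}i_l}$, and

$$\prod_{l=1}^k\beta_{i_{l-1}i_l}\bar s_{i_l}=\sqrt{\bar s_{i_k}/\bar s_{i_0}}\ \prod_{l=1}^ka_{i_{l-1}i_l}.$$

All terms are nonnegative. Comparing them with (2.5) by means of (A.1) and (A.3), Lemma 2.2 gives

$$\mathbb E|I(t)|\le C\,\Big\langle\sum_j\Omega^j,\phi(t)\Big\rangle\le C\sqrt n\,\|\phi(t)\|. \tag{A.4}$$

*Step 3: the two directions of an edge.* The operator $K_{ij}+K_{ji}^*$ acts on the factor $H_j$ by

$$c_ib_j^*+b_ic_j^*=2\big(\Omega_i\Omega_j^*-f_if_j^*\big).$$

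The cross terms have cancelled. Since $\Omega\perp f$ and $\|f\|\le1$ at each node, this operator has norm $2$.

For any $\varphi=(\varphi_i)\in\mathcal H$, put $h_i=\|\varphi_i\|$. The symmetry of $a$ gives

$$\operatorname{Re}\langle\varphi,K\varphi\rangle=\sum_{i<j}a_{ij}\operatorname{Re}\big\langle\varphi_j,(K_{ij}+K_{ji}^*)\varphi_i\big\rangle\le h^Tah.$$

Moreover $h^T(a-D)h\le r\|h\|^2$, and hence $h^Tah\le\delta_*\|h\|^2$. Apply these bounds to $\varphi=U_t\phi(t)$, whose components have the same norms as those of $\phi(t)$. We obtain

$$\frac d{dt}\|\phi\|^2\le2\big(r+\delta_*(g-1)\big)\|\phi\|^2.$$

Since $\|\phi(0)\|\le\sqrt n$ and $g-1$ is integrable, (A.4) yields $\mathbb E|I(t)|\le Cne^{rt}$.

*Step 4: mixing.* The infection is present at time $t$ with probability at most $Cne^{rt}$. After extinction the nodes evolve independently. A further time $u$ then brings their joint law within $Cne^{-\kappa'u}$ of $\bigotimes_i\pi_i$, for some $\kappa'>0$. Taking $t$ and $u$ of order $\log n$ proves the claim. ∎

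**Proof of Lemma 2.5.** Let $G$ be the generator of an isolated cell. Its unique stationary law $\Pi$ is the product of the stationary laws of its nodes. For a cell configuration $Y$, let $\iota(Y)$ indicate that the hub is infectious, and put

$$Jf(Y)=\sigma_h(Y_h)\big(f(Y^h)-f(Y)\big),\qquad V=\int_0^\infty e^{-\varepsilon t}e^{tG}\iota\,dt.$$

Then $GV=\varepsilon V-\iota$ and $\iota\le(\varepsilon+\delta_h)V$, and $V$ vanishes on configurations without infection. As $\varepsilon\downarrow0$, we have $\Pi(JV)\to s_hT$. Fix $\varepsilon>0$ with $c\,\Pi(JV)>1$.

The empirical law $\rho^N_t$ of the $N$ cells is a density-dependent Markov chain with fluid limit

$$\dot\rho=\rho G+c\,\rho(\iota)\,\rho J. \tag{A.5}$$

Along a solution, $v(t)=\rho_t(V)$ satisfies

$$\dot v=\varepsilon v+\rho(\iota)\big(c\,\rho(JV)-1\big)\ge-C_1v. \tag{A.6}$$

We claim that there are $\eta>0$ and $\tau>1$ such that $v(0)\ge\eta$ implies $v(t)>2\eta$ for some $t\in[1,\tau]$.

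Suppose instead that $v\le2\eta$ on $[1,\tau]$. Duhamel's formula gives

$$\rho_t(JV)=\rho_1\big(e^{(t-1)G}JV\big)+c\int_1^t\rho_u(\iota)\,\rho_u\big(Je^{(t-u)G}JV\big)\,du.$$

The function $e^{uG}JV$ converges exponentially fast to the constant $\Pi(JV)$, and $J$ annihilates constants. Hence, for $t\in[1,\tau]$,

$$|\rho_t(JV)-\Pi(JV)|\le C_2\big(e^{-\kappa'(t-1)}+\eta\big),$$

with constants independent of $\eta$ and $\tau$. Choose $\eta\le1/(\varepsilon+\delta_h)$ small and $\tau_0$ large, so that $c\,\rho_t(JV)\ge1$ on $[\tau_0,\tau]$. Then (A.6) gives

$$v(\tau)\ge\eta\,e^{-C_1\tau_0}e^{\varepsilon(\tau-\tau_0)}.$$

This exceeds $2\eta$ for large $\tau$, which proves the claim.

We now use the standard fluid-limit estimate [16]. For a density-dependent chain on a finite-dimensional simplex with Lipschitz rates, and for any fixed horizon and tolerance, the probability of deviating from the fluid limit by more than that tolerance is at most $C_3e^{-c_3N}$, uniformly in the initial state.

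Thus, from any state with $\rho^N(V)\ge\eta$, there is a time in $[1,\tau]$, determined by that state, at which $\rho^N(V)\ge\eta$ again with probability at least $1-C_3e^{-c_3N}$. The all-infected state has $\rho^N(V)\ge\eta$, and $\rho^N(V)>0$ requires an infectious node. Iterating $\lceil t\rceil$ times proves (2.7), since $n$ is proportional to $N$. ∎

**Proof of Theorem 2.6.**

*Step 1: the cell.* The hub follows the given model. The other nodes form a *relay*. They follow the given model if $z\le\delta$, and the SIS model with recovery rate $z$ otherwise. Denote their parameters by $\delta'\ge z$ and $s'$.

The relay has layers $0,\dots,L$, each with $m\ge2$ nodes. The rates are:

- $(\delta'-z)/(s'(m-1))$ in both directions between distinct nodes of one layer;
- $1/m$ from each node to each node of the next layer;
- $w/\sqrt m$ from the hub to each node of layer $0$, and from each node of layer $L$ to the hub.

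For $L=0$ the cell is undirected.

In the linear model of the isolated relay, one seed in layer $0$ produces in layer $L$ the total mass

$$\zeta(t)=\frac{(s't)^L}{L!}e^{-zt}.$$

Let $\zeta_m(t)$ be the corresponding expected number of infectious nodes in the exact relay, with all other nodes initially stationary and independent.

Until some contact reaches the seed or a previously contacted node, each contact succeeds independently with probability $s'$. Up to that time the epidemic is a branching process whose law does not depend on $m$ and whose mean in layer $L$ is $\zeta(t)$. This process makes finitely many contacts by time $t$, so the probability of a repeated target tends to $0$ as $m\to\infty$. Fatou's lemma gives $\liminf_m\zeta_m(t)\ge\zeta(t)$. By Fatou's lemma again and (2.8), we can fix $m$ such that

$$\int_0^\infty\zeta_m(t)\,q(t)\,dt>s\int_0^\infty\zeta(t)\,dt. \tag{A.7}$$

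*Step 2: weak coupling to the hub.* Let $M_0$ be the matrix (2.4) of the cell. It is stable for small $w$, and a Schur complement gives

$$T_{\rm lin}:=(-M_0^{-1})_{hh}=\Big(\delta-w^2ss'\!\int\zeta\Big)^{-1}=\frac1\delta\Big(1+\frac{w^2s'}{\delta}\,s\!\int\zeta+O(w^4)\Big).$$

In the exact cell, $T\ge(1+P_w)/\delta$, where $P_w$ is the probability that the hub is reinfected.

Fix a horizon $\tau$. Consider the event that exactly two contacts between hub and relay occur in $[0,\tau]$: one from the hub at time $u$, and then one to the hub at time $u+t$. The absence of other such contacts costs a factor $1-O(w)$. At time $u$ the hub is still infectious with probability $e^{-\delta u}$, and its contact then succeeds with probability $s'$. Hub and relay evolve independently until time $u+t$, when the hub has expected susceptibility $q(t)$. Therefore

$$\liminf_{w\to0}\frac{P_w}{w^2}\ge s'\iint_{u,t\ge0,\ u+t\le\tau}e^{-\delta u}\zeta_m(t)\,q(t)\,du\,dt.$$

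Letting $\tau\to\infty$ and using (A.7), we find $T>T_{\rm lin}$ for small $w$. Fix such a $w$, and choose $c$ with

$$csT_{\rm lin}<1<csT.$$

*Step 3: the network.* Join $N$ cells as in Lemma 2.5. This gives statement 2.

For statement 1, put $x=-M_0^{-1}(\mathbf 1+\ell e_h)>0$ on each cell. The links between hubs add at most $csx_h$ to the hub coordinate of $M_0x=-\mathbf 1-\ell e_h$. Now $x_h=\ell T_{\rm lin}+O(1)$ and $csT_{\rm lin}<1$, so $Mx\le-\mathbf 1$ for a large fixed $\ell$. The entries of $x$ do not depend on $N$. Take $r=-1/\max_ix_i$ and rescale $x$. ∎

**Proof of Theorem 3.1.** Put $\chi=\gamma+\theta$ and $y=s-q$. The forward equation of an isolated node is $\dot q=\gamma-\chi q+(\nu-\gamma)e^{-\delta t}$. Also $p(\mathsf S,t)=s+(1-s)e^{-\chi t}$. With $E(t)=\int_0^te^{(\chi-\delta)u}du$, these give

$$e^{\chi t}y(t)=s-(\nu-\gamma)E(t),\qquad e^{\chi t}\big(p(\mathsf S,t)-q(t)\big)=1-(\nu-\gamma)E(t). \tag{A.8}$$

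The function $E$ increases to $1/(\delta-\chi)$ if $\delta>\chi$, and to $\infty$ otherwise. The second identity shows that the model is protective exactly under (3.2). Since $s\chi=\gamma$, the first shows that $y\ge0$ exactly when $\nu\le\max\{\gamma,s\delta\}$.

a) If $y\ge0$, the model is protective by (A.8), and Theorem 2.3 applies. Otherwise $y$ is negative on some interval $(t_0,\infty)$. The contribution of $[0,t_0]$ to $\int t^Le^{-\delta t}y\,dt$ is $O(t_0^L)$. The rest is at most $-c'(t_0+1)^L$ for some $c'>0$. So (2.8) holds with $z=\delta$ and $L$ large, and Theorem 2.6 applies.

b) Put $\Lambda=\gamma+s\delta-\nu$. The Laplace transform of $y$ satisfies

$$\hat y(z)=\frac{sz+\Lambda}{(z+\chi)(z+\delta)},\qquad\operatorname{Re}\hat y(\mathrm i\omega)=\frac{\Lambda\chi\delta+\nu\omega^2}{(\chi^2+\omega^2)(\delta^2+\omega^2)}.$$

The even extension of $y$ has Fourier transform $2\operatorname{Re}\hat y(\mathrm i\omega)$. If $\Lambda\ge0$, this transform is nonnegative and integrable, so the extension is positive definite. Theorem 2.4 then applies with $\bar s=s$.

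If $\Lambda<0$, then $\hat y(z)<0$ for small $z\in(0,\delta]$. Theorem 2.6 applies with $L=0$, and it does not require (3.2).

c) The case $\Lambda\ge0$ was just treated. If $\Lambda<0$, then $\bar s=(\nu-\gamma)/\delta>s$. The function $y_0(t)=y(t)+(\bar s-s)e^{-\chi t}$ satisfies $q\le\bar s-y_0$ and

$$\hat y_0(z)=\frac{\bar sz}{(z+\chi)(z+\delta)},\qquad \operatorname{Re}\hat y_0(\mathrm i\omega)=\frac{\bar s(\chi+\delta)\omega^2}{(\chi^2+\omega^2)(\delta^2+\omega^2)}\ge0.$$

So its even extension is positive definite, and Theorem 2.4 applies. ∎

**Proof of Proposition 3.2.** Set $\delta=1$. Consider SIS on a single edge of rate $w$, started with one endpoint infected. Whenever exactly one endpoint is infected, the other becomes infected next with probability $w/(1+w)$. We can therefore fix $w$ so that the starting endpoint is infectious for an expected time greater than $4/\epsilon$.

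Choose $s$ so small that $sw\sqrt{\lceil1/s\rceil}<\epsilon/2$. Let the cell be a star with $\lceil1/s\rceil$ leaves and edge rate $w$. Put $\gamma=s\chi$, $\theta=(1-s)\chi$ and $\nu=1-\theta$, so that (3.2) holds.

As $\chi\to0$, the cell converges on bounded time intervals to SIS on the star formed by the hub and its initially susceptible leaves. There is such a leaf with probability greater than $1/2$, and adding edges only increases the infected set of SIS [17]. By Fatou's lemma, $T>2/\epsilon$ for small $\chi$.

Apply Lemma 2.5 with $c=\epsilon/(2s)$. The resulting networks have $\mathcal R\le s\big(c+w\sqrt{\lceil1/s\rceil}\big)<\epsilon$. ∎

**Proof of Theorem 4.1.** The assumptions give $|\mu|<1$. Let $p(a,t)$ be the probability that an isolated node started in state $a$ is susceptible at time $t$, and put $q(t)=p(\mathsf I,t)$. Then

$$p(a,t+1)=\gamma+\mu\,p(a,t)\quad(a=\mathsf S,\mathsf R),\qquad q(t+1)=\gamma+\mu\,q(t)-\gamma(1-\delta)^t.$$

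Let $d$ be any of the sequences $s-q$, $p(\mathsf S,\cdot)-q$ and $p(\mathsf R,\cdot)-q$. Applying the recursions twice gives

$$d(t+2)=\mu^2d(t)+\gamma(1-\delta)^t(2-\gamma-\theta-\delta).$$

Since $q(0)=q(1)=0$, induction gives $d\ge0$. Thus

$$q(t)\le s,\qquad q(t)\le p(a,t)\le s+|\mu|^t\quad\text{for every state }a. \tag{A.9}$$

In both models, exposure can change the outcome of a step only by replacing it with $\mathsf I$. Let $\mathcal F_u$ denote the history up to time $u$. By (A.9), for $u<\tau$,

$$\mathbb E\big[p(\xi_i(u+1),\tau-u-1)\mid\mathcal F_u\big]\le p(\xi_i(u),\tau-u). \tag{A.10}$$

Fix a walk $i_0,\dots,i_t$ that starts in $I(0)$ and at each step either stays or moves to a neighbor. A stay *succeeds* if the node does not recover. A move at step $u$ succeeds if $i_{u+1}$ is susceptible at time $u$, is contacted by $i_u$, and becomes infected. Every node of $I(t)$ is the end of a walk all of whose steps succeed.

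For $j\ne i_u$, let $\tau_j(u)$ be the first step, from $u$ on, at which the walk moves to $j$. Define

$$Z_u=\mathbf 1\{\text{steps }0,\dots,u-1\text{ succeed}\}\prod_{j}p\big(\xi_j(u),\tau_j(u)-u\big),$$

where the product is over those $j\ne i_u$ for which such a step exists.

Nodes update independently given $\mathcal F_u$. By (A.10), the factors of the nodes not involved in step $u$ do not increase in conditional expectation. A stay contributes $1-\delta$. For a move, the factor of $i_{u+1}$ in $Z_u$ is the indicator that it is susceptible, and success contributes $\alpha\beta$. If the walk later returns to $i_u$, that node joins the product with expected factor $q(\tau_{i_u}(u+1)-u)\le s$. We charge this factor to the returning move.

First visits are accounted for in $Z_0$, where (A.9) bounds their factors. Hence

$$\mathbb P(\text{all steps succeed})=\mathbb EZ_t\le(1-\delta)^{\#\text{stays}}\prod_{\text{moves }u}\alpha\beta\big(s+|\mu|^u\big).$$

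Summing over walks gives

$$\mathbb E|I(t)|\le\mathbf 1^T\prod_{u=0}^{t-1}\Big((1-\delta)\,\mathrm{Id}+\alpha\beta(s+|\mu|^u)A\Big)\mathbf 1.$$

The $u$-th matrix has norm at most $\big(1-\delta(1-\mathcal R)\big)\big(1+|\mu|^u/s\big)$, which proves (4.2).

After extinction, the nodes are independent two-state chains with second eigenvalue $\mu$. A further $u$ steps bring their joint law within $n|\mu|^u$ of stationarity. This proves the mixing bound.

Finally, (A.10) also holds for a node subject to the deterministic exposures of the nonlinear model. Hence $P_i(\mathsf S)\le s+|\mu|^t$ at time $t$, and the same matrix product bounds $\sum_iP_i(\mathsf I)$. If $\mathcal R<1$, this sum decays geometrically, and then $P_i(\mathsf S)\to s$. ∎
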